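# A sharp threshold for spurious local minima in nonconvex square-root matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Square-root matrix completion is a convex estimator whose regularization parameter does not depend on the noise level. Yang and Ma analyzed it through a factorized nonconvex program, on which they ran gradient descent from the ground truth. We study the global landscape of that program for $n\times n$ matrices of bounded rank, condition number and incoherence, sampled at rate $p$. The program has no row-norm penalty. Nevertheless, it has no spurious local minima once either the sample size exceeds order $n^{5/4}$ or the noise exceeds order $(np)^{-3/2}$ times a typical entry. For every incoherent rank-one matrix our threshold is exact, including its constant $27/256$. Below the threshold, every spurious local minimum has relative Frobenius error $O(1/(np))$, and this order is attained.

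## 1 Introduction

In noisy matrix completion, one estimates a rank-$r$ matrix $L^\star\in\mathbb R^{n\times n}$ from observations $M_{ij}=L^\star_{ij}+E_{ij}$, $(i,j)\in\Omega$. Let $\mathcal P_\Omega$ set the unobserved entries to zero. Yang and Ma [YM22] showed that the estimator square-root MC,
$$
\min_{L\in\mathbb R^{n\times n}}\ \|\mathcal P_\Omega(L-M)\|_{\rm F}+\lambda\|L\|_*,\tag{1}
$$
is statistically optimal with $\lambda\asymp1/\sqrt n$, a choice that requires no knowledge of the noise. Their proof passes through the nonconvex program
$$
\min_{X,Y\in\mathbb R^{n\times r}}\ g(X,Y):=\|\mathcal P_\Omega(XY^\top-M)\|_{\rm F}+\frac\lambda2\big(\|X\|_{\rm F}^2+\|Y\|_{\rm F}^2\big).\tag{2}
$$
They run gradient descent on $g$ starting from the true factors. This serves their analysis, but a user cannot do it. Since (2) has only $2nr$ variables, it is natural to ask:

*Does the nonconvex square-root program have spurious local minima, or can local search compute square-root MC without a good initialization?*

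Existing global guarantees for matrix completion [GLM16, GJZ17, CL19, CLM22] add a penalty on large rows of $X$ and $Y$, tuned to the size and incoherence of $L^\star$. The only protection against large rows in (2) is a ridge penalty. Its effective weight is $\lambda$ times the residual norm, so it weakens as the fit improves.

**Our contributions.** Theorem 1 shows that (2) has no spurious local minima when an explicit quantity $\Gamma$ exceeds $27/256$. Theorem 2 shows that, for every incoherent rank-one matrix, spurious local minima exist when $\Gamma$ is below $27/256$. We also find the worst-case order of their error.

The main technical step describes the critical points at which the effective ridge weight is too small to bound the rows. Any spurious one contains a *spike*, a row of $X$ or $Y$ that is too large by a factor of at least order $np$. A spike creates a residual, and the residual strengthens the penalty. The threshold is the point at which a spike can no longer withstand the penalty it generates.

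**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set. The norms $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ are the spectral norm, Frobenius norm, largest absolute entry and largest row norm. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on parameters declared fixed, and $n$ is sufficiently large. Every $o(1)$ is bounded by a deterministic sequence tending to zero, uniformly over the points and indices under discussion. Throughout, $d:=np$.

## 2 Main results

We use the model of [YM22].

**Assumption 1.** Entries are observed independently with probability $p$.

**Assumption 2.** The $E_{ij}$ are i.i.d., centered and independent of $\Omega$, with variance $\sigma^2\ge0$ and sub-Gaussian norm $O(\sigma)$.

**Assumption 3.** The compact SVD $L^\star=U^\star\Sigma^\star V^{\star\top}$ satisfies $\|U^\star\|_{2,\infty},\|V^\star\|_{2,\infty}\le\sqrt{\mu r/n}$. The parameters $r$, $\mu$ and the condition number $\kappa=\sigma_{\max}/\sigma_{\min}$ are bounded by fixed constants.

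We take $\lambda=C_\lambda/\sqrt n$ for a fixed, sufficiently large $C_\lambda$. We also assume
$$
np\ge C_{\rm sample}\log^3n,\qquad \frac{\sigma}{\sigma_{\min}}\sqrt{\frac np}\le\frac{C_{\rm noise}}{\log n},\tag{3}
$$
where $C_{\rm sample}$ is sufficiently large and $C_{\rm noise}$ is sufficiently small. Define
$$
\nu:=\frac{n\max\{\|L^\star\|_{2,\infty}^2,\|L^{\star\top}\|_{2,\infty}^2\}}{\sigma_{\min}^2},\qquad
\Gamma:=\frac{\lambda d}{\nu^2}\sqrt{d^2+nd\Big(\frac{n\sigma}{\sigma_{\min}}\Big)^2}.\tag{4}
$$
Then $1\le\nu\le\kappa^2\mu r$. In rank one, $\nu$ is the incoherence of $L^\star$.

A pair $(X,Y)$ is *balanced* if $X^\top X=Y^\top Y$. A *second-order point* of $g$ is either a point with nonzero residual, $\nabla g=0$ and $\nabla^2g\succeq0$, or a balanced point with zero residual. Every local minimum is a second-order point. (At zero residual, vary $A$ in $(XA,YA^{-\top})$.) A second-order point is *spurious* if it is not a global minimizer.

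**Theorem 1.** *Suppose Assumptions 1–3 and (3) hold, and fix $\varepsilon>0$. With probability $1-O(n^{-2})$, the following hold.*

*(a) All global minimizers of $g$ have the same product $L_{\rm opt}=XY^\top$, and $\|L_{\rm opt}-L^\star\|_{\rm F}\lesssim\sigma\sqrt{n/p}$. If $\sigma>0$, then $L_{\rm opt}$ is the unique solution of (1).*

*(b) If $\Gamma\ge\frac{27}{256}+\varepsilon$, then $g$ has no spurious second-order point.*

*(c) For any value of $\Gamma$, every spurious second-order point satisfies*
$$
\|XY^\top-L^\star\|_{\rm F}\lesssim\frac{\|L^\star\|_{\rm F}}{np},\qquad\|XY^\top\|_\infty\gtrsim np\,\|L^\star\|_\infty .
$$

**Theorem 2.** *In the setting of Theorem 1, let $r=1$. With probability $1-O(n^{-2})$, the following hold.*

*(a) If $\Gamma\le\frac{27}{256}-\varepsilon$, then $g$ has a spurious local minimum.*

*(b) If $\Gamma$ is below a sufficiently small constant, then some spurious local minimum satisfies $\|XY^\top-L^\star\|_{\rm F}\gtrsim\|L^\star\|_{\rm F}/(np)$.*

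**Sample size and noise level.** Without noise, the threshold is
$$
n^2p=\frac{3\sqrt3}{16}\,\frac{\nu}{\sqrt{C_\lambda}}\;n^{5/4}.
$$
With fewer samples, down to order $n\log^3n$, noise of size $C\|L^\star\|_\infty(np)^{-3/2}$ removes all spurious minima. In particular, the landscape is benign at any fixed entrywise signal-to-noise ratio.

**Where the constant comes from.** The following heuristic is not used in the proofs. Let $L^\star$ be the all-ones matrix. Set one coordinate of $Y$ to $-t$ and optimize the $d$ coordinates of $X$ observed together with it. With squared loss and ridge weight $\tau$, the cost is approximately
$$
\frac{d^2(t+1)^2}{2(t^2+d)}+\frac\tau2t^2 .
$$
At $t=d/u$, stationarity reads $\tau d\approx u^3(1-u)$, and the right side is at most $27/256$. The squared residual is about $d^2+\sigma^2nd$, so the square-root loss sets $\tau d\approx\Gamma$.

**Local search.** If $\sigma>0$, Lemma 1(e) below shows that the residual never vanishes, so $g$ is analytic and coercive. By Łojasiewicz's theorem and the center-stable manifold theorem, gradient flow converges to a second-order point from almost every initialization (cf. [LSJR16]). Above the threshold it therefore computes square-root MC. We do not claim a convergence rate.

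**Entrywise error.** Spurious minima are accurate in Frobenius norm, but they badly violate the entrywise guarantee of [YM22].

**Scope.** The converse is proved only in rank one. We do not track the dependence on $r,\kappa,\mu$, and the noise condition in (3) is stronger than that of [YM22] by a factor $\sqrt{\log n}$.

## 3 Outline of the proof

By homogeneity, assume $\sigma_{\min}=n$. Then $\sigma\le C_{\rm noise}\sqrt d/\log n$.

View $\Omega$ as a bipartite graph whose $2n$ vertices are the rows and columns. Write $v\sim w$ for adjacency, and $M_{vw}$ for the corresponding entry in either order. Stack $X$ and $Y$ into $F\in\mathbb R^{2n\times r}$, with rows $f_v$ (also written $x_i$ or $y_j$). Let $F^\star$ stack $X^\star=U^\star\Sigma^{\star1/2}$ and $Y^\star=V^\star\Sigma^{\star1/2}$, and put $S=\Sigma^\star/n$. Thus $|f_v^\star|\lesssim1$ and $I\preceq S\preceq\kappa I$. Call $F$ *regular* if $\|FO-F^\star\|_{2,\infty}\le\log^{-1/4}n$ for some orthogonal $O$.

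For a point $F$, set
$$
L=XY^\top,\qquad R=\mathcal P_\Omega(M-L),\qquad\theta=\|R\|_{\rm F},\qquad\tau=\lambda\theta .
$$
Let $h_\tau(F')=\frac12\|\mathcal P_\Omega(X'Y'^\top-M)\|_{\rm F}^2+\frac\tau2\|F'\|_{\rm F}^2$. The auxiliary-variable identity of [YM22] gives
$$
\theta\,g(F')\le h_\tau(F')+\theta^2/2\quad\text{for all }F',\text{ with equality at }F'=F.\tag{5}
$$
Hence a second-order point of $g$ satisfies $\nabla h_\tau(F)=0$ and $\nabla^2h_\tau(F)\succeq0$. The first condition reads
$$
\sum_{w\sim v}R_{vw}f_w=\tau f_v\quad\text{for every }v.\tag{6}
$$
It implies balance when $\tau>0$, so all second-order points are balanced. Taking the inner product with $f_v$ gives $\tau|f_v|^2=\sum_{w\sim v}R_{vw}L_{vw}$. Equivalently,
$$
\sum_{w\sim v}\big(R_{vw}^2+L_{vw}^2\big)+2\tau|f_v|^2=\sum_{w\sim v}M_{vw}^2.\tag{7}
$$

We need the following properties of the data, proved in Appendix A.

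**Lemma 1.** *With probability $1-O(n^{-3})$, the following hold.*

*(a) Every vertex has degree $(1+o(1))d$, and $\sum_{w\sim v}f_w^\star f_w^{\star\top}=dS+o(d)$. The matrix $\Xi=\mathcal P_\Omega(\mathbf 1\mathbf 1^\top)-p\mathbf 1\mathbf 1^\top$ has $\|\Xi\|\lesssim\sqrt d$.*

*(b) $\|\mathcal P_\Omega E\|\le C_E\sigma\sqrt d$, $\ \|\mathcal P_\Omega E\|_{\rm F}^2=(1+o(1))\sigma^2nd$, and $\|E\|_\infty\lesssim\sigma\sqrt{\log n}$.*

*(c) For every vertex set $H$, at least $(1-p|H|-d^{-1/4})d|H|$ vertices have exactly one neighbor in $H$.*

*(d) Let $\operatorname{rank}Z\le2r$ and $s\ge0$. If $\mathcal A=\{(i,j):|Z_{ij}|>s\}$ involves at most $m$ vertices, then*
$$|\mathcal A\cap\Omega|\ge\tfrac{15}{16}p|\mathcal A|-Cm\log n.$$

*(e) For every $Z$ of rank at most $2r$,*
$$\sum_{(i,j)\in\Omega}\min\big\{(E_{ij}-Z_{ij})^2,\ \sigma^2\sqrt{\log n}\big\}\ge(1-o(1))\sigma^2nd.$$

The right side of (7) is therefore $O((1+\sigma^2)d)$. Together with part (e), this shows that every second-order point has
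$$
\tfrac12C_\lambda\sigma\sqrt d\le\tau\le\tau_{\max}:=C(1+\sigma)\sqrt d.\tag{8}
$$

Part (a) has two useful consequences. First, as in [CL19],
$$
\big|\langle(\mathcal P_\Omega-p)(AB^\top),A'B'^\top\rangle\big|\lesssim\sqrt d\,\Big(\sum_i|a_i|^2|a_i'|^2\Big)^{1/2}\Big(\sum_j|b_j|^2|b_j'|^2\Big)^{1/2},\tag{9}
$$
because the inner product equals $\sum_{ij}\Xi_{ij}\langle a_i\otimes a_i',b_j\otimes b_j'\rangle$. Second, if $\xi\ge0$ is a vector on the vertices and $p\sum_v\xi_v\le s/2$, then Chebyshev's inequality gives
$$
\#\Big\{v:\sum_{w\sim v}\xi_w\ge s\Big\}\lesssim d|\xi|^2/s^2.\tag{10}
$$

**Step 1: Points without large rows.** We compare $F$ with an approximate stationary point of $h_\tau$.

**Lemma 2.** *Let $0<\bar\tau\lesssim(1+\sigma)\sqrt d$ be deterministic. With probability $1-O(n^{-2})$, for every $\tau\in[\frac12C_\lambda\sigma\sqrt d,\bar\tau]$ there is a balanced $\hat F$ with*
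$$
\|\hat F-F^\star\|_{\rm F}\lesssim\frac{\sqrt n\,(\tau+\bar\tau/n)}{d},\qquad\|\hat F-F^\star\|_{2,\infty}\lesssim\frac{\bar\tau\sqrt{\log n}}d,\qquad\|\nabla h_\tau(\hat F)\|_{\rm F}\lesssim\frac{\bar\tau}{\sqrt n}.
$$

Since $\bar\tau\lesssim d/\log n$, any point within $O(n^{-1/2})$ of a rotation of $\hat F$ is regular.

**Lemma 3.** *There are constants $c,c_0>0$ with the following property. Let $\tau\ge0$, let $F$ and $\hat F$ be balanced, let $\hat F$ be regular, and suppose $\|F\|_{2,\infty}^2\le c_0d/\log n$. Put $\Delta=F-\hat FO$, where the orthogonal matrix $O$ minimizes $\|\Delta\|_{\rm F}$. Then*
$$
h_\tau(F)-h_\tau(\hat F)\ge cd\|\Delta\|_{\rm F}^2-\|\nabla h_\tau(\hat F)\|_{\rm F}\|\Delta\|_{\rm F}.\tag{11}
$$
*Suppose further that either (i) $\nabla h_\tau(F)=0$ and $\nabla^2h_\tau(F)\succeq0$, or (ii) $\|\Delta\|_{\rm F}^2=o(n)$. Then*
$$
d\|\Delta\|_{\rm F}\lesssim\|\nabla h_\tau(F)\|_{\rm F}+\|\nabla h_\tau(\hat F)\|_{\rm F}.\tag{12}
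$$

**Step 2: Points with a small effective penalty.** Identity (7) supplies the row bound in Lemma 3 only when $\tau\gtrsim\log n$. The next lemma treats the remaining range and is the core of the paper.

**Lemma 4.** *Let $F$ be a second-order point with $\tau\lesssim\log n$ that is not regular. Then $F$ is spurious and*
$$
\Gamma\le\tfrac{27}{256}+o(1),\qquad\|L-L^\star\|_{\rm F}\lesssim n/d,\qquad\|L\|_\infty\gtrsim d.
$$

**Step 3: Uniqueness among regular points.**

**Lemma 5.** *If $F$ and $F'$ are regular, then $\|\mathcal P_\Omega(L-L')\|_{\rm F}^2=(1+o(1))p\|L-L'\|_{\rm F}^2$. If both are also second-order points, then $L=L'$.*

Lemma 4 is proved in Section 3.1, and Lemmas 2, 3 and 5 in Appendix B. We work on the event of Lemma 1 and the events of Lemma 2 for $\bar\tau=\tau_{\max}$ and, if $\sigma>0$, for $\bar\tau=2C_\lambda\sigma\sqrt d$.

**Proof of Theorem 1.** Let $F$ be a second-order point with $\tau\ge C_0\log n$. By (7) and (8),
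$$\|F\|_{2,\infty}^2\lesssim d/\tau+\sigma\sqrt d.$$
For large $C_0$ and small $C_{\rm noise}$, Lemma 3(i) applies. It gives $\|\Delta\|_{\rm F}\lesssim n^{-1/2}$, so $F$ is regular. Thus every nonregular second-order point falls under Lemma 4.

A global minimizer exists by coercivity, and it is regular by Lemma 4. By Lemma 5, all regular second-order points have the same product $L_{\rm opt}$. They are balanced, so they have the same objective value. The spurious points are therefore exactly the nonregular ones, and Lemma 4 gives (b) and (c).

If $\sigma=0$, then $F^\star$ is a regular second-order point, so $L_{\rm opt}=L^\star$.

Now let $\sigma>0$, let $F$ be a global minimizer, and put $D=L-L^\star$. From $g(F)\le g(F^\star)$, Lemma 5 and $\lambda=o(\sqrt p)$,
$$
\theta\le\|\mathcal P_\Omega E\|_{\rm F}+\lambda\sqrt{2r}\|D\|_{\rm F}\le\|\mathcal P_\Omega E\|_{\rm F}+o\big(\theta+\|\mathcal P_\Omega E\|_{\rm F}\big).
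$$
Hence $\tau\le2C_\lambda\sigma\sqrt d$. Apply Lemmas 2 and 3(i) with this value of $\bar\tau$. After a rotation,
$$\|F-F^\star\|_{\rm F}\lesssim\sigma\sqrt{n/d},\qquad\|F-F^\star\|_{2,\infty}=o(\sigma).$$
The first bound gives $\|D\|_{\rm F}\lesssim\sigma\sqrt{n/p}$. The second, with (9), gives $\|(\mathcal P_\Omega-p)D\|=o(\sigma\sqrt d)$. Thus $N:=\mathcal P_\Omega E-(\mathcal P_\Omega-p)D$ has $\|N\|<\tau$.

Let $L=U\Sigma V^\top$ be the compact SVD. By (6) and balance,
$$
R=\tau UV^\top+R_\perp,\qquad U^\top R_\perp=0,\qquad R_\perp V=0.\tag{13}
$$
Consequently,
$$pL^\star+N=pL+R=U(p\Sigma+\tau I)V^\top+R_\perp.$$
The left side has at most $r$ singular values that are at least $\tau$. The first term on the right already supplies $r$ of them, so $\|R_\perp\|<\tau$.

The objective in (1) at any $L'$ is at least
$$\langle R,M\rangle/\theta+\lambda\big(\|L'\|_*-\langle R/\tau,L'\rangle\big),$$
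with equality at $L$. The expression in parentheses is nonnegative. It vanishes at $L$, and it vanishes only at matrices of rank at most $r$. So $L$ solves (1), and every solution of (1) comes from a global minimizer of $g$. This proves (a). ∎

### 3.1 Proof of Lemma 4

By (8), $\sigma\lesssim\log n/\sqrt d\lesssim\log^{-1/2}n$. Hence $\|M\|_\infty\lesssim1$, and the right side of (7) is at most $C_Md$ for a constant $C_M$. Also,
$$\|\mathcal P_\Omega(L-L^\star)\|_{\rm F}\le\theta+\|\mathcal P_\Omega E\|_{\rm F}\lesssim\sqrt n\log n.$$

**Part 1: Most rows are accurate in a suitable factorization.** Call an entry accurate if $|L_{ij}-L^\star_{ij}|\le\log^{-1/4}n$. By Lemma 1(d) with $m=2n$, only $O(p^{-1}n\log^{5/2}n)=o(n^2)$ entries are inaccurate.

The Cauchy–Binet formula gives $\sum_{|\mathcal I|=r}\det(X^\star_{\mathcal I})^2\ge n^r$, and each term is $O(1)$. So a constant fraction of the row sets $\mathcal I$ have $\|(X_{\mathcal I}^\star)^{-1}\|\lesssim1$. The same holds for column sets $\mathcal J$ and $Y^\star_{\mathcal J}$. Choose $\mathcal I$ and $\mathcal J$ independently and uniformly from these families. By Markov's inequality, some choice makes $\mathcal I\times\mathcal J$ accurate and leaves only $o(n)$ inaccurate entries in the rows $\mathcal I$ and columns $\mathcal J$.

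In particular, $X_{\mathcal I}Y_{\mathcal J}^\top$ is invertible. We may therefore refactor $L=X'Y'^\top$ with $Y'_{\mathcal J}=Y^\star_{\mathcal J}$. Every row that is accurate on $\mathcal J$ has $x_i'=x_i^\star+o(1)$. This includes the rows in $\mathcal I$, so every column that is accurate on $\mathcal I$ has $y'_j=y_j^\star+o(1)$. Thus $f'_v=f_v^\star+o(1)$ outside a set $\mathcal B$ of $o(n)$ vertices.

For a large constant $K$, let $H=\{v:|f_v'|>K\}$ be the set of spikes. Each spike $v$ has at least $c'd$ neighbors in $\mathcal B$, for a constant $c'>0$. Otherwise Lemma 1(a) would give $\sum_{w\sim v}f'_wf_w'^\top\succeq\frac d2I$. Then $\sum_{w\sim v}L_{vw}^2\ge K^2d/2$, contradicting (7). Applying (10) to the indicator of $\mathcal B$ gives $|H|=o(n/d)$.

Delete the spikes from $X'$ and $Y'$. Their Gram matrices $G_X$ and $G_Y$ both equal $nS+o(n)$. They are balanced by the change of basis $(X'A_0,Y'A_0^{-1})$, where $A_0\succ0$ is defined by
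$$A_0^2=G_X^{-1/2}\big(G_X^{1/2}G_YG_X^{1/2}\big)^{1/2}G_X^{-1/2}=I+o(1).$$
Let $\tilde F$ be the resulting factorization of $L$, and let $F^\circ$ be $\tilde F$ with the spikes set to zero. Then $F^\circ$ is balanced, and
$$\|F^\circ\|_{2,\infty}\le2K,\qquad\|F^\circ-F^\star\|_{\rm F}^2=o(n),\qquad|\tilde f_v|\ge K/2\ \text{ for }v\in H.$$

**Part 2: Spikes have limited influence.** After rotating $F$, we have $X=\tilde XP^{1/2}$ and $Y=\tilde YP^{-1/2}$ for some $P\succ0$. Equation (6) becomes
$$
\sum_{w\sim v}R_{vw}\tilde f_w=\tau P^{\pm1}\tilde f_v,\tag{14}
$$
with the plus sign for rows. Put $m_H=\sum_{v\in H}|f_v|^2$ and $G=X^{\circ\top}X^\circ\succeq\frac n2I$. Balance of $F$ gives
$$\|P^{1/2}GP^{1/2}-P^{-1/2}GP^{-1/2}\|\le m_H.$$
Testing this on an eigenvector of $P$ with eigenvalue $a$ gives $|a-a^{-1}|\le2m_H/n$. Together with (7),
$$
\|P^{\pm1}-I\|\le2m_H/n,\qquad\tau m_H\lesssim d|H|.\tag{15}
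$$

Consider $\nabla h_\tau(F^\circ)$. At the $O(d|H|)$ spikes and their neighbors, its rows are $O(d)$. At all other vertices, its rows are $O(d|H|/n)$ by (14) and (15). Hence $\|\nabla h_\tau(F^\circ)\|_{\rm F}^2\lesssim d^3|H|$.

Take $\hat F$ from Lemma 2 with $\bar\tau=\tau_{\max}\lesssim\sqrt d$. By Lemma 3(ii), $\Delta=F^\circ-\hat FO$ satisfies
$$
\|\Delta\|_{\rm F}^2\lesssim d|H|+1/n.\tag{16}
$$
If $H$ were empty, then $P=I$ and $F=F^\circ$ would be regular. So $H\ne\emptyset$. Both $F^\circ$ and $\hat F$ are within $o(\sqrt n)$ of $F^\star$, so $O=I+o(1)$ and $\|\hat FO-F^\star\|_{2,\infty}=o(1)$.

Apply (10) to $\xi_v=|\Delta_{v,\cdot}|^2=O(1)$. Since $\sum_v\xi_v=o(n)$, we may take $s=o(d)$ with $s\ge d^{3/4}$. By (16), only $O(\sqrt d|H|)$ vertices have $\sum_{w\sim v}\xi_w\ge s$.

Call a vertex *clean* if it is not one of these, is not a spike, and has exactly one spike neighbor. By Lemma 1(c), there are at least $(1-o(1))d|H|$ clean vertices. Degrees are $(1+o(1))d$, so at least half of the spikes have only $o(d)$ neighbors that are not clean. Call those spikes *isolated*.

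**Part 3: The neighborhood of an isolated spike.** By symmetry, consider an isolated column $j$. Write $\tilde y_j=tz$ with $t>0$ and $|z|=1$. Put
$$u=d/t,\qquad q=z^\top S^{-1}z\in[1/\kappa,1].$$

Let $i\sim j$ be clean and set $e_i=\tilde x_i-x_i^\star=O(1)$. For the other neighbors $w$ of $i$,
$$
R_{iw}+\langle e_i,y_w^\star\rangle=E_{iw}-\langle\tilde x_i,\tilde y_w-y_w^\star\rangle .
$$
Cleanness gives $\sum_{w\sim i,\,w\ne j}|\tilde y_w-y_w^\star|^2=o(d)$. So the squares of the right sides sum to $o(d)$. The right side of (14) is also $o(d)$, by (15). Lemma 1(a) now gives
$$
\sum_{w\sim i}R_{iw}^2\ge d\,e_i^\top Se_i-o(d),\qquad e_i=\frac{R_{ij}}uS^{-1}z+o(1).\tag{17}
$$
Taking the inner product of the second relation with $z$,
$$
qR_{ij}/u=L_{ij}/t-\langle x_i^\star,z\rangle+o(1).
$$

Sum over the clean neighbors of $j$. We have $\sum_ix_i^\star x_i^{\star\top}=dS+o(d)$, while $\sum_i(L_{ij}/t)^2\le4C_Md/K^2\le d/4$. It follows that $\sum_iR_{ij}^2\ge u^2d/9$. By (7), this forces $u\lesssim1$, that is, $t\gtrsim d$. In turn $L_{ij}/t=o(1)$, so
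$$
R_{ij}=-\frac uq\langle x_i^\star,z\rangle+o(1),\qquad e_i=-\frac{\langle x_i^\star,z\rangle}qS^{-1}z+o(1).\tag{18}
$$

By (17) and (18), the clean neighbors of $j$ carry squared residual at least
$$\big(z^\top Sz/q-o(1)\big)d^2\ge(1-o(1))d^2.$$
They also contribute $\gtrsim d$ to $\|\Delta\|_{\rm F}^2$. Different spikes have disjoint sets of clean neighbors, and each entry is counted at most twice. Therefore
$$
\theta^2\gtrsim d^2|H|,\qquad\|\Delta\|_{\rm F}^2\gtrsim d|H|.\tag{19}
$$
In particular $\tau>0$. By (15), (19) and $\theta^2\asymp n\tau^2$, we obtain $m_H\lesssim n\tau/d=o(n)$. Thus $P=I+o(1)$.

**Part 4: The threshold.** The clean rows adjacent to $j$ contain $O(d^2)$ observations. Removing them from the sum in Lemma 1(e), with $Z=L-L^\star$, costs $O(d^2\sigma^2\sqrt{\log n})=o(d^2)$. Adding back their actual residual gives
$$
\theta^2\ge(1-o(1))(d^2+\sigma^2nd),\qquad\text{so}\qquad\tau d\ge(1-o(1))\nu^2\Gamma.\tag{20}
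$$

For an upper bound on $\tau$, use
$$\tau|y_j|^2=\sum_{i\sim j}R_{ij}(M_{ij}-R_{ij}).$$
Each term is at most $M_{ij}^2/4$, so the neighbors that are not clean contribute at most $o(d)$. Put $\omega=u\sqrt{z^\top Sz}/q\ge u$. Since $y_j^{\star\top}Sy_j^\star\le\nu$, equation (18) and the Cauchy–Schwarz inequality give
$$
(1+o(1))\,\tau t^2\le d\Big(-\frac uqz^\top Sy_j^\star-\omega^2+o(1)\Big)\le d\big(\omega\sqrt\nu-\omega^2+o(1)\big).
$$
Multiplying by $u^2/d$,
$$
\tau d\le\max_{\omega\ge0}\,\omega^3(\sqrt\nu-\omega)+o(1)=\tfrac{27}{256}\nu^2+o(1).
$$
Together with (20), this proves $\Gamma\le\frac{27}{256}+o(1)$.

**Part 5: Error and suboptimality.** We now know $\tau\lesssim1/d$. Hence $|H|\lesssim n/d^4$ and $m_H\lesssim n/d^2$. By (16) and Lemma 2, $\|\tilde F-F^\star O\|_{\rm F}^2\lesssim n/d^2$, which gives $\|L-L^\star\|_{\rm F}\lesssim n/d$. Column $j$ of $L$ has norm at least $t\sqrt{n/2}$, so $\|L\|_\infty\gtrsim d$.

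Finally, $\|F\|_{\rm F}^2\ge\operatorname{tr}\big(G(P+P^{-1})\big)\ge\|F^\circ\|_{\rm F}^2$. The residuals of $F$ and $F^\circ$ differ only on edges meeting $H$, where the residual of $F^\circ$ is $O(1)$. By (11) and (19),
$$
h_\tau(F)\ge h_\tau(F^\circ)-O(d|H|)>h_\tau(\hat F).
$$
By (5), $g(F)>g(\hat F)$, so $F$ is spurious. ∎

### 3.2 Proof of Theorem 2

Here $|x^\star|^2=|y^\star|^2=n$ and $\nu=\max_v(f_v^\star)^2$. Changing signs of rows and columns preserves all the bounds we use, so assume $f^\star\ge0$.

Since $\Gamma\lesssim1$, we have $d^4\lesssim n$ and $\sigma\lesssim d^{-3/2}$. By a Chernoff bound, with probability $1-O(n^{-3})$ any two columns have $O(\log n)$ common neighbors.

Let $a\ge1/2$. Let $J$ be a set of $m\ge1$ columns at pairwise graph distance greater than $4$, each with $y_j^\star\ge a$. Suppose that
$$
\bar\theta:=\sqrt{md^2+\sigma^2nd}\quad\text{satisfies}\quad\lambda d\,\bar\theta\le\big(\tfrac{27}{256}-\varepsilon\big)a^4.\tag{21}
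$$
We construct a local minimum with spikes at $J$.

Let $\mathcal N$ be the neighbors of $J$, and let $\mathcal O$ be the vertices outside $J\cup\mathcal N$. Put $t_j=4d/(3y_j^\star)$ and $\delta=K/\sqrt d$, where $K$ is a large constant. Let $F$ minimize $g$ subject to
$$
y_j\le-t_j\quad(j\in J),\qquad|f_v-f_v^\star|\le\delta\quad(v\in\mathcal O).
$$
By (5), $F$ also minimizes $h_\tau$ on this set. We show that no constraint is active.

**Part 1: Residual and average error.** Consider the feasible point with $y_j=-t_j$ on $J$, zero on $\mathcal N$, and $f^\star$ on $\mathcal O$. By Lemma 1(a,b), its residual is at most $(1+o(1))\bar\theta$.

Let $\bar F$ agree with $F$ on $\mathcal O$ and with $F^\star$ elsewhere. Put $e=\bar F-F^\star$ and $D=\bar x\bar y^\top-L^\star$. Comparing $F$ with the feasible point above gives
$$
\theta+\tfrac\lambda2\big(|\bar F|^2-2n\big)\le(1+o(1))\bar\theta .
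$$
Also $\|\mathcal P_\Omega D\|_{\rm F}\le\theta+\|\mathcal P_\Omega E\|_{\rm F}+O(\delta d\sqrt m)$. Since $\bar F$ is regular, Lemma 5 gives $\lambda\|D\|_{\rm F}=o(\theta+\bar\theta)$.

Next, $\langle\bar x,x^\star\rangle\langle\bar y,y^\star\rangle\ge n^2-n\|D\|_{\rm F}$, and both factors are positive. The AM–GM inequality gives $\langle\bar F,F^\star\rangle\ge2(n-\|D\|_{\rm F})$. Hence $|\bar F|^2-2n\ge|e|^2-4\|D\|_{\rm F}$. Combining these bounds with (21),
$$
\tau d\le\big(\tfrac{27}{256}-\varepsilon+o(1)\big)a^4,\qquad|e|^2\lesssim\bar\theta/\lambda\lesssim n/d.\tag{22}
$$
The implicit constant does not depend on $K$.

**Part 2: The constraints on $J$ are inactive.** Let $j\in J$, $y_j=-t$ and $i\sim j$. All other neighbors of $i$ lie in $\mathcal O$. Therefore
$$s_1:=\sum_{w\sim i,\,w\ne j}M_{iw}y_w=d(x_i^\star+o(1)),\qquad s_2:=\tau+\sum_{w\sim i,\,w\ne j}y_w^2=d(1+o(1)).$$
The coordinate $x_i$ is unconstrained and $t\gtrsim d$, so
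$$
x_i=\frac{s_1-tM_{ij}}{t^2+s_2}=O(1/d),\qquad R_{ij}=\frac{ts_1+s_2M_{ij}}{t^2+s_2}=\frac dt\,(x_i^\star+o(1)).
$$
If $t=t_j$, then (22) gives
$$
t\,\frac{\partial h_\tau}{\partial t}=\tau t^2-\sum_{i\sim j}R_{ij}(M_{ij}-R_{ij})=\frac{16d}{9(y_j^\star)^2}\Big(\tau d-\tfrac{27}{256}(y_j^\star)^4+o(1)\Big)<0 .
$$
Increasing $t$ would then be feasible and would decrease $h_\tau$. Hence $t>t_j$.

**Part 3: The constraints on $\mathcal O$ are inactive.** For $v\in\mathcal O$, the value $f_v$ is the projection of the unconstrained coordinate minimizer onto an interval containing $f_v^\star$. Thus
$$
|e_v|\le\frac{\big|\sum_{w\sim v}(M_{vw}-f_v^\star f_w)f_w-\tau f_v^\star\big|}{\tau+\sum_{w\sim v}f_w^2}.
$$
A neighbor $w\in\mathcal O$ contributes $-f_v^\star f_w^\star e_w+O(|E_{vw}|+\delta^2)$ to the sum in the numerator. The neighbors of $v$ in $\mathcal N$ are all adjacent to a single spike. There are thus $O(\log n)$ of them, and each contributes $O(1/d)$. The denominator is $(1+O(\delta))d_v$, where $d_v:=\sum_{w\sim v}(f_w^\star)^2=(1+o(1))d$.

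Let $\xi_v=|e_v|$, which vanishes outside $\mathcal O$. We have shown that, coordinatewise,
$$
\xi\le W\xi+O(\delta^2)\mathbf 1,\qquad W_{vw}:=f_v^\star f_w^\star\,1\{v\sim w\}/d_v.\tag{23}
$$
The matrix $W$ is nonnegative, with $Wf^\star=f^\star$ and $W\mathbf 1\le2f^\star$. So $W^k\mathbf 1\le2f^\star$ for all $k\ge1$.

Moreover, $W$ is self-adjoint for the weights $d_v$. By the bound on $\Xi$, all but two of its eigenvalues are $O(d^{-1/2})$. The other two are $\pm1$, with eigenvectors $(x^\star,\pm y^\star)$. For $k=\lceil\log n\rceil$, it follows that $\|W^k\xi\|_\infty\lesssim|\xi|/\sqrt n$.

Iterating (23) $k$ times and using (22),
$$
\|e\|_\infty\le Cd^{-1/2}+O(K^2\log n/d)<\delta
$$
for $K=2C$ and large $n$.

**Part 4: Choice of $J$.** The point $F$ is thus a local minimum of $g$. Each column of $L$ indexed by $J$ has norm $\gtrsim d\sqrt n$, so $\|L-L^\star\|_{\rm F}\gtrsim d\sqrt{mn}$. In particular, $F$ is not regular. It is therefore spurious, by the proof of Theorem 1.

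For (a), transpose if necessary and take a single column with $a^2=(y_j^\star)^2=\nu$. Then (21) is exactly the hypothesis on $\Gamma$.

For (b), take $a=1/2$ and $\varepsilon=1/256$. At least $3n/(4\nu)$ columns have $y_j^\star\ge1/2$, and a ball of radius $4$ has $O(d^4)$ vertices. A greedy choice gives $m=\lceil c_1n/d^4\rceil$ admissible columns for small $c_1>0$. Since $\lambda d\bar\theta\le C_\lambda\sqrt{c_1}+\nu^2\Gamma$, condition (21) holds when $c_1$ and $\Gamma$ are small. The error is then $\gtrsim n/d$. ∎

## 4 Prior art

**Tuning-free methods.** The square-root loss goes back to the square-root Lasso [BCW11]. It was used for matrix completion by Klopp [Klo14], with an entrywise constraint, and by Yang and Ma [YM22]. The latter paper introduced (2) and analyzed one trajectory started at the truth.

**Global landscapes.** The closest results are [GLM16, GJZ17, CL19, CLM22]. They use squared loss with a row penalty such as $\sum_v(|f_v|-\alpha)_+^4$, where $\alpha\asymp\sqrt{\mu r\sigma_{\max}/n}$ in [CLM22]. They allow the rank to grow, and under noise they bound the error of every local minimum. Theorem 1 needs no row penalty, and above the threshold it identifies every noisy local minimum with the convex estimator. McRae and Zhang [MZ26] give sharp landscape results for ridge-penalized factorizations under restricted isometry conditions, which entrywise sampling violates.

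**Spurious minima.** Barriers to local search in matrix completion were studied in [DMK11]. Spurious minima for specially designed observation patterns appear in [YZLS22]. Theorem 2 concerns uniform sampling and the statistically optimal order of $\lambda$.

**Nonconvex algorithms.** Gradient descent needs no row penalty after spectral initialization [MWCC20, CLL20]. Recent specially designed iterations reach near-optimal or optimal sample sizes [CLY26, Har26]. These results concern particular trajectories and do not describe other local minima.

**Borrowed tools.** The test direction in Lemma 3(i) is from [GJZ17]. Lemma 2 rests on the leave-one-out analysis of [CCFMY20]. Counting sign patterns of low-rank matrices follows [SAJ04], and the use of unique neighbors is familiar from expander codes [SS96].

## 5 Discussions

The nonconvex program behind square-root MC has a benign landscape unless both the sample size and the noise are small. Several questions remain open.

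- *Higher rank.* We have not proved a converse for $r\ge2$. Spikes can then interact through their directions, so the exact constant may differ.
- *Unknown rank.* Program (2) uses the true rank, and Part 1 of Section 3.1 relies on this. Our analysis does not cover wider factors.
- *Iteration complexity.* We do not know how fast local search converges from a random start, or whether it avoids the minima of Theorem 2.

## Appendix A: Proof of Lemma 1

**Parts (a) and (b).** The two spectral norm bounds are standard; see [BvH16] and [CCFMY20, Lemma 3]. The other statements follow from scalar and matrix Bernstein inequalities, sub-Gaussian tails and a union bound.

**Part (c).** It suffices to treat sets $H$ on one side of the graph. The count is then binomial with mean
$$d|H|(1-p)^{|H|-1}\ge d|H|(1-p|H|).$$
It falls $d^{3/4}|H|$ below its mean with probability at most $\exp(-\sqrt d|H|/2)$. Since $\log n=o(\sqrt d)$, a union bound over $H$ applies.

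**Part (d).** By Warren's theorem [War68], $k$ quadratic polynomials in $l$ variables have at most $(Ck)^{l+1}$ sign patterns, zeros included. Parametrize the restriction of $Z$ to $m$ given vertices by its factors, and treat $s$ as one more variable. Including the choice of vertices, there are $\exp(O(m\log n))$ possible sets $\mathcal A$. For each of them, Chernoff's bound gives
$$\mathbb P\big(|\mathcal A\cap\Omega|\le\tfrac{15}{16}p|\mathcal A|-x\big)\le e^{-x/8}.$$
Take $x=Cm\log n$ and sum over $\mathcal A$ and $m$.

**Part (e).** Rescale so that $\sigma=1$. Put $b=\log^{1/4}n$ and $\phi(x)=\min(x^2,b^2)$, which is $2b$-Lipschitz. Obtain $\bar Z$ by clipping the entries of $Z$ to $[-2b,2b]$ and rounding down to multiples of $b^{-2}$. This uses $O(b^3)$ thresholds, so Warren's theorem leaves $\exp(O(b^3n\log n))$ possibilities for $\bar Z$. Moreover,
$$\phi(E_{ij}-Z_{ij})\ge1\{|E_{ij}|\le b\}\,\phi(E_{ij}-\bar Z_{ij})-2/b.$$

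The first term on the right has mean at least $1-o(1)$, uniformly in $\bar Z_{ij}$. Indeed, if $|\bar Z_{ij}|\le b/2$, the mean is at least $1-4\,\mathbb E[E_{ij}^21\{|E_{ij}|>b/2\}]$. Otherwise it is at least $(b/4)^2\,\mathbb P(|E_{ij}|\le b/4)$.

For fixed $\bar Z$, the sum of these terms over $\Omega$ falls below $1-1/b$ times its mean with probability at most $\exp(-cnd/b^4)$. Since $b^7\log n=o(d)$, a union bound finishes the proof. ∎

## Appendix B: Proofs of Lemmas 2, 3 and 5

We first record two facts.

**Regular points.** If $F$ and $F'$ are regular, then for all $A,B\in\mathbb R^{n\times r}$,
$$
\big|\|\mathcal P_\Omega(AY^\top+X'B^\top)\|_{\rm F}^2-p\|AY^\top+X'B^\top\|_{\rm F}^2\big|\le o(d)\big(\|A\|_{\rm F}^2+\|B\|_{\rm F}^2\big).\tag{24}
$$
For the two square terms, use $\sum_{j\sim i}y_jy_j^\top=pY^\top Y+o(d)$ and its analogue for $X'$. For the cross term, use (9). A regular point also has
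$$\|R\|\le\|\mathcal P_\Omega E\|+2d\|L-L^\star\|_\infty=o(d).$$

**Balanced points.** Let $F$ and $\hat F$ be balanced, with $\hat F$ regular and optimally rotated toward $F$. Put $\Delta=F-\hat F$, with blocks $\Delta_X$ and $\Delta_Y$. Put $D=L-\hat L$ and $Q=\Delta_X\Delta_Y^\top$. Then
$$
\|Q\|_{\rm F}^2\le2\|D\|_{\rm F}^2,\qquad n\|\Delta\|_{\rm F}^2\le8\|D\|_{\rm F}^2.\tag{25}
$$
To see this, let $Z=FF^\top-\hat F\hat F^\top$. Lemma 6 of [GJZ17] gives
$$\|\Delta\Delta^\top\|_{\rm F}^2\le2\|Z\|_{\rm F}^2,\qquad\sigma_r(\hat F)^2\|\Delta\|_{\rm F}^2\le2\|Z\|_{\rm F}^2.$$
Here $\sigma_r(\hat F)^2\ge n$. With $\Pi=\operatorname{diag}(I_n,-I_n)$, direct expansion and balance give
$$\|Z\|_{\rm F}^2-4\|D\|_{\rm F}^2=-2\|F^\top\Pi\hat F\|_{\rm F}^2\le0,\qquad\|\Delta\Delta^\top\|_{\rm F}^2-4\|Q\|_{\rm F}^2=\|\Delta^\top\Pi\Delta\|_{\rm F}^2\ge0.$$
These relations imply (25).

### B.1 Proof of Lemma 2

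We use [CCFMY20, Theorem 1]. Its noise parameter is any upper bound on the sub-Gaussian norm, so we may take it to be a constant multiple of $\tau'/\sqrt d$. In our normalization, the theorem then states the following.

Let $\tau'>0$ be deterministic, with $C\sigma\sqrt d\le\tau'\le cd/\sqrt{\log n}$. With probability $1-O(n^{-3})$, any minimizer $Z$ of $\frac12\|\mathcal P_\Omega(Z-M)\|_{\rm F}^2+\tau'\|Z\|_*$ and its best rank-$r$ approximation $Z_r$ satisfy
$$
\|Z_r-L^\star\|_{\rm F}\lesssim\frac{n\tau'}d,\qquad\|Z_r-L^\star\|_\infty\lesssim\frac{\tau'\sqrt{\log n}}d,\qquad\|Z-Z_r\|_{\rm F}\lesssim\frac{\tau'}{n^2d}.
$$

Apply this to every admissible $\tau'$ in $\{k\bar\tau/n:1\le k\le n\}$ and take a union bound. Given $\tau$, choose the smallest grid point $\tau'\ge\tau$. Let $\hat F$ be a balanced factorization of $Z_r$, optimally rotated toward $F^\star$.

The first claim follows from (25), with $F^\star$ as the regular point. The second follows from $\sigma_r(\hat Y)\ge\sqrt n/2$ and
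$$\hat Y(\hat x_i-x_i^\star)=(Z_r-L^\star)_{i,\cdot}^\top-(\hat Y-Y^\star)x_i^\star,$$
together with the analogous identity for columns.

For the third claim, optimality of $Z$ gives $\mathcal P_\Omega(M-Z)\hat Y=\tau'\hat X$ and $\mathcal P_\Omega(M-Z)^\top\hat X=\tau'\hat Y$. Hence
$$\|\nabla h_\tau(\hat F)\|_{\rm F}\lesssim\sqrt n\,\big(\|Z-Z_r\|_{\rm F}+|\tau-\tau'|\big)\lesssim\bar\tau/\sqrt n.\qquad∎$$

### B.2 Proof of Lemma 3

Absorb $O$ into $\hat F$, and put $T=\Delta_X\hat Y^\top+\hat X\Delta_Y^\top$, so that $D=T+Q$. Write $\|\cdot\|_\Omega$ and $\langle\cdot,\cdot\rangle_\Omega$ for the Frobenius norm and inner product restricted to $\Omega$. Then $\psi(s):=h_\tau(\hat F+s\Delta)$ satisfies
$$
\psi(s)=\psi(0)+s\psi'(0)+s^2\gamma+\tfrac12\|sT+s^2Q\|_\Omega^2,
$$
where
$$\gamma=\tfrac\tau2\|\Delta\|_{\rm F}^2-\langle\hat R,Q\rangle\ge-o(d)\|\Delta\|_{\rm F}^2.$$

Let $t=\|\Delta\|_{2,\infty}$, so $t^2\le3c_0d/\log n$. Let $\mathcal E$ denote any term bounded by $(O(c_0)+o(1))\,d\|\Delta\|_{\rm F}^2$. We claim that
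$$
\|T\|_\Omega^2\ge p\|T\|_{\rm F}^2-\mathcal E,\qquad\langle T,Q\rangle_\Omega\ge p\langle T,Q\rangle-\mathcal E,\qquad\|Q\|_\Omega^2\ge\tfrac{15}{16}p\|Q\|_{\rm F}^2-\mathcal E .
$$
The first bound is (24). The second follows from (9), which bounds the deviation by $O(t\sqrt d)\|\Delta\|_{\rm F}^2$. For the third, the set $\{Q_{ij}^2>s\}$ involves only vertices with $t^2|\Delta_{v,\cdot}|^2>s$. Apply Lemma 1(d) and integrate over $s>0$. The error is at most $Ct^2\|\Delta\|_{\rm F}^2\log n$.

Substituting these bounds gives
$$
\begin{aligned}
\psi(1)-\psi(0)-\psi'(0)&=\gamma+\tfrac12\|T+Q\|_\Omega^2\\
&\ge\tfrac p2\big(\|D\|_{\rm F}^2-\tfrac1{16}\|Q\|_{\rm F}^2\big)-\mathcal E,\\[2pt]
4\psi'(1)-\psi''(1)-4\psi'(0)&=6\gamma+3\|T\|_\Omega^2+6\langle T,Q\rangle_\Omega+2\|Q\|_\Omega^2\\
&\ge p\big(3\|D\|_{\rm F}^2-\tfrac98\|Q\|_{\rm F}^2\big)-\mathcal E,\\[2pt]
\psi'(1)-\psi'(0)&=2\gamma+\|T\|_\Omega^2+3\langle T,Q\rangle_\Omega+2\|Q\|_\Omega^2\\
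&\ge p\big(\|D\|_{\rm F}^2+\langle D,Q\rangle-\tfrac18\|Q\|_{\rm F}^2\big)-\mathcal E.
\end{aligned}
$$
For small $c_0$, (25) shows that the first two lower bounds are at least $cd\|\Delta\|_{\rm F}^2$. The first gives (11). The second gives (12) in case (i), where $\psi'(1)=0$ and $\psi''(1)\ge0$.

In case (ii), $\|Q\|_{\rm F}\le\|\Delta\|_{\rm F}^2=o(\|D\|_{\rm F})$ by (25). The third lower bound is then also at least $cd\|\Delta\|_{\rm F}^2$, which gives (12). ∎

### B.3 Proof of Lemma 5

The difference $D=L-L'$ has the form $AY^\top+X'B^\top$. By moving the component of $A$ in the column space of $X'$ into the second term, we may assume $X'^\top A=0$. The two terms are then orthogonal, so
$$\|D\|_{\rm F}^2\ge\tfrac n2\big(\|A\|_{\rm F}^2+\|B\|_{\rm F}^2\big).$$
The first claim now follows from (24).

Suppose both points are second-order points. By (13),
$$
\|\mathcal P_\Omega D\|_{\rm F}^2=\langle R'-R,D\rangle=\tau'\langle U'V'^\top-UV^\top,D\rangle+(\tau'-\tau)\langle UV^\top,D\rangle+\langle R'_\perp-R_\perp,D\rangle .
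$$
The first term is nonpositive, by monotonicity of the subdifferential of the nuclear norm. The second is at most
$$\lambda\sqrt r\,\|\mathcal P_\Omega D\|_{\rm F}\|D\|_{\rm F}=o(p)\|D\|_{\rm F}^2.$$

For the third, let $P_1=I-UU^\top$ and $P_2=I-VV^\top$, and let $L'^{+}$ be the pseudoinverse of $L'$. Since $L'=L'L'^{+}L'$,
$$P_1DP_2=-P_1L'P_2=-P_1DL'^{+}DP_2.$$
This matrix has nuclear norm at most $2\|D\|_{\rm F}^2/n$. As $\|R_\perp\|\le\|R\|=o(d)$, we get $|\langle R_\perp,D\rangle|=o(p)\|D\|_{\rm F}^2$. The same bound holds for $R'_\perp$.

Hence $(1+o(1))p\|D\|_{\rm F}^2\le o(p)\|D\|_{\rm F}^2$, and $D=0$. ∎
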